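# Stochastic Shortest Path under Weak Conditions: Learning, Evaluation and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample theory for the stochastic shortest path (SSP) problem assumes that costs are nonnegative and that some optimal policy reaches the goal. Planning theory needs neither assumption. Yin et al. (2022) left open how to learn under these weaker conditions, with signed costs and compact action sets. We solve this problem for continuous models.

The rates are governed by one function: the increase $\varphi(\Delta)$ of the optimal cost when every step is charged an extra $\Delta$. Every semi-algebraic instance has $\varphi(\Delta)\asymp\Delta^\alpha$ for a rational $\alpha\in(0,1]$, and $\alpha=1$ exactly when the optimum is attained. In finite-dimensional models, we obtain error $O(n^{-\alpha/2})$ from $n$ offline trajectories and regret $\widetilde O(K^{1/(1+\alpha)})$ over $K$ episodes, without knowing $\alpha$. Whenever $\alpha<1$, both rates are optimal even if only one cost offset is unknown.

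With $S$ states, a scalar action and polynomial dynamics of degree $m$, the smallest $\alpha$ is exactly $m^{-S}$. The sample complexity is then $\Theta(\epsilon^{-2m^S})$, which is doubly exponential in the number of states.

## 1 Introduction

In goal-oriented reinforcement learning, an agent acts until it reaches a goal and pays the sum of its costs. The agent therefore chooses its own horizon. Existing analyses keep this choice under control through nonnegative costs and an optimal policy of finite expected length. The resulting rates are the familiar $n^{-1/2}$ offline and $\sqrt K$ online.

Bertsekas and Yu (2013) developed SSP planning with compact action sets, costs of both signs, and cycles of zero cost. Yin, Chen, Wang and Wang (2022, Section 7.3), who began the study of offline SSP, posed learning in this setting as an open problem.

**Why study the weak conditions?** Shaped rewards and energy recovery produce signed costs. Continuous controls produce tasks in which slower is cheaper. If effort $a$ costs $a^2$ per step and reaches the goal with probability $a$, the total cost is $a$, and no policy is optimal. The learner must then decide how slow a policy its data can justify. No such decision arises with a fixed horizon or discount factor.

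**Our contributions.**

- We give an offline algorithm that certifies that its policy reaches the goal and needs no bound on values or hitting times. It is consistent under continuity alone (Theorem 3.2). In finite-dimensional models its error is $O(\varphi(n^{-1/2}))$ (Theorem 3.3).
- We give an online algorithm with regret $\widetilde O(K^{1/(1+\alpha)})$ (Theorem 4.1).
- We find the worst exponent $\alpha$ for polynomial instances (Theorem 5.1). The proof rests on a sharp error bound for systems of polynomial inequalities (Lemma 7.1).
- We prove matching lower bounds around every noisy semi-algebraic instance without an optimal policy (Theorems 6.1 and 6.2). Doubly exponential sample complexity persists with nonnegative costs and known transitions (Theorem 6.4).

| Instance | Offline trajectories | Online regret |
|---|---|---|
| Optimum attained | $O(\epsilon^{-2})$ | $\widetilde O(\sqrt K)$ |
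| Not attained, exponent $\alpha$ | $\Theta(\epsilon^{-2/\alpha})$ | $\widetilde\Theta(K^{1/(1+\alpha)})$ |
| Worst of degree $m\ge2$ with $S$ states | $\Theta(\epsilon^{-2m^S})$ | $\widetilde\Theta(K^{1-1/(m^S+1)})$ |

Corollary 6.3 states the sense in which these rates are tight.

### 1.1 Related works

**Learning in SSP.** With finitely many actions and nonnegative costs, minimax regret is known (Cohen et al., 2021; Tarbouriech et al., 2021), and Yin et al. (2022) treat offline data. Linear models are studied by Vial et al. (2022) and Chen et al. (2022). Raising zero costs slightly is a standard device (Tarbouriech et al., 2020; Rosenberg et al., 2020). Its bias is bounded there through the hitting time of an optimal policy, which need not exist here.

The closest statistical work is Chen et al. (2023). They show that zero costs rule out any uniform sample complexity, using instances with vanishing transition probabilities. Each fixed finite instance still has $\alpha=1$. Our slow rates occur at fixed instances with coefficients of constant size. Discounted and bounded-span average-reward MDPs have exponent $2$ (Zurek and Chen, 2026). We know of no earlier rates for SSP without an optimal policy.

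**Planning and error bounds.** The perturbed problem is due to Bertsekas and Yu (2013), and one-state examples without an optimal policy are classical. Fractional powers appear in stochastic games (Bewley and Kohlberg, 1976; Bolte et al., 2015). Our hard instance is inspired by the doubly exponential patience example of Hansen et al. (2009). Lemma 7.1 follows the facial reduction method of Borwein and Wolkowicz (1981) and Sturm (2000). Its new step is to divide out common roots, which gives the exact exponent.

## 2 Problem setup

**Stochastic shortest path.** An instance $M$ has a set $\mathcal S$ of $S$ states, an initial state $s_0$, an absorbing goal $g\notin\mathcal S$, and a compact metric action space $\mathcal A$. Playing $a$ at $s$ gives a random cost in $[-1,1]$ with mean $c(s,a)$, and a next state drawn from $P(\cdot|s,a)$. Value vectors vanish at $g$, so we view $P_{s,a}$ as a sub-probability vector on $\mathcal S$.

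**Definition 2.1.** A policy, possibly randomized and history-dependent, is *admissible* from $s$ if its expected time $T^\pi(s)$ to reach $g$ is finite. Its expected total cost is then denoted $V^\pi(s)$. A stationary policy is *proper* if it is admissible from every state.

**Values and the price of time.** For $\Delta\ge0$, let
$$V_\Delta(s)=\inf_{\pi\text{ admissible}}\{V^\pi(s)+\Delta T^\pi(s)\},\qquad \varphi(\Delta)=V_\Delta(s_0)-V_0(s_0).$$
Thus $V_0$ is the optimal cost. We call $\varphi$ the *price of time*. The instance has *exponent* $\alpha$ if $\varphi(\Delta)\sim\kappa\Delta^\alpha$ as $\Delta\to0$, for some $\kappa>0$.

**The tasks.** Offline, we receive $n$ independent trajectories from $s_0$ under an unknown proper policy $\mu$. *Evaluation* means estimating the optimal cost $V_0(s_0)$. *Learning* means returning a stationary policy with small
$$\mathrm{gap}(\pi)=V^\pi(s_0)-V_0(s_0).$$
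The gap is $+\infty$ if $\pi$ is not admissible from $s_0$.

Online, the regret $R_K$ is the expected total cost of $K$ episodes minus $KV_0(s_0)$. It is $+\infty$ if their expected total length is infinite.

**Some notation.** Put $B=\max\{1,\|V_0\|_\infty,\|V_1\|_\infty\}$, $T^\mu=T^\mu(s_0)$, and
$$\mathrm{adv}(s,a)=c(s,a)+P_{s,a}V_0-V_0(s).$$

### 2.1 Assumptions

**Assumption 2.2 (weak conditions, always in force).** The functions $c(s,\cdot)$ and $P(s'|s,\cdot)$ are continuous, and $V_0$ is finite at every state.

The finiteness condition only says that the goal can be reached and that the problem is bounded below. Rates need two more assumptions.

**Assumption 2.3 (finite dimension).** There is a known continuous $\psi:\mathcal A\to\mathbb R^d$ with $\|\psi\|_2\le1$ such that $c(s,\cdot)$ and $P(s'|s,\cdot)$, for $s'\in\mathcal S\cup\{g\}$, are linear in $\psi$ with coefficient vectors of norm at most $\sqrt d$.

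This covers finite action sets and polynomial dynamics. The norm bounds can always be arranged by a linear change of features, using the Kiefer–Wolfowitz theorem. Since probabilities sum to one, constants lie in the span of $\psi$, and $\psi$ never vanishes.

**Assumption 2.4 (coverage).** The policy $\mu$ visits every state with positive probability, and $\mathbb E_{a\sim\mu(\cdot|s)}\psi(a)\psi(a)^\top\succ0$ for every $s$.

The following facts are in the spirit of Bertsekas and Yu (2013). They are proved in Appendix A.

**Proposition 2.5.**

1. $V_\Delta$ is the largest vector $V$ with $V(s)\le c(s,a)+\Delta+P_{s,a}V$ for all $s,a$. In particular, $\mathrm{adv}\ge0$.
2. If a stationary policy $\pi$ and a vector $V$ satisfy $V>c_\pi+P_\pi V$ at every state, then $\pi$ is proper and $V^\pi\le V$.
3. For $\Delta>0$, some proper deterministic $\pi_\Delta$ has $V^{\pi_\Delta}+\Delta T^{\pi_\Delta}=V_\Delta$.
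4. $\varphi$ is concave and continuous, with $\varphi(0)=0$ and slopes at least $1$.

**Definition 2.6 (shifts).** An instance is *noisy* if $|c|\le1/2$ and its observed costs are $\pm1$, independent of the next state given $(s,a)$. For $u\in[0,1/4]$, its *shift* $M^u$ has the same transitions and $\pm1$ costs of mean $c+u$.

By Proposition 2.5, $M^u$ has optimal cost $V_u$. Its price of time is $\varphi_u(\Delta)=\varphi(u+\Delta)-\varphi(u)\le\varphi(\Delta)$.

## 3 Offline Evaluation and Learning

Both of our algorithms use the following routine. Given costs $\tilde c$, sub-probability vectors $\widehat P$ and a level $L\ge1$, $\mathrm{Plan}(\tilde c,\widehat P,L)$ starts at $V\equiv-L$ and iterates
$$V(s)\leftarrow\mathrm{clip}_{[-L,L]}\Big(\min_\nu\{\tilde c(s,\nu)+\widehat P_{s,\nu}V\}\Big).$$
The iterates increase to a fixed point. The routine returns this fixed point and a greedy policy.

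The minimum runs over a *menu* at $s$, which is a compact set of distributions $\nu$ over actions. A menu carries estimates $\hat c,\widehat P$ and radii $\eta>0$, all continuous in $\nu$. The menus are *accurate* if, for all $s$ and $\nu$,
$$|\hat c(s,\nu)-c(s,\nu)|\le\eta(s,\nu),\qquad\|\widehat P_{s,\nu}-P_{s,\nu}\|_1\le\eta(s,\nu).$$

> **Algorithm 1 (certified value iteration).**
> 1. For each $L\in\{1,2,4,\dots\}$ with $L\le1/\min\eta$, compute $(V,\pi)=\mathrm{Plan}(\hat c+3L\eta,\widehat P,L)$.
> 2. Accept the pair if $V(s)<L$ for every $s$.
> 3. Return the accepted pair $(\widehat V,\hat\pi)$ with the smallest value at $s_0$. If there is none, return anything.

**Theorem 3.1 (oracle inequality).** Suppose the menus are accurate. Let $\pi$ be a proper policy that uses one menu item per state, and put $e^\pi(s)=\mathbb E^\pi_s\sum_t\eta(s_t,\pi(s_t))$. If $\|e^\pi\|_\infty\le1/10$, then $\hat\pi$ is proper and
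$$V^{\hat\pi}(s_0)\le\widehat V(s_0)\le V^\pi(s_0)+20\max\{1,\|V^\pi\|_\infty\}\,e^\pi(s_0).$$

We build the menu at $s$ from the first visit to $s$ in each trajectory, in one of two ways.

*Replay menus.* Fix a countable base $O_1,O_2,\dots$ of open subsets of $\mathcal A$. For each $i\le n$ such that $O_i$ contains at least $\sqrt n$ logged actions, include the uniform distribution over those actions. Use their sample averages as estimates, and set $\eta=n^{-1/5}$.

*Regression menus.* Include every action. Fit the cost and the next-state indicators by ridge regression with $\Lambda_s=I+\sum_i\psi(a_i)\psi(a_i)^\top$. Project each fitted transition vector, in Euclidean norm, onto the sub-probability vectors. Set
$$\eta(s,a)=S\sqrt d\,(1+\sqrt{2\iota})\,\|\psi(a)\|_{\Lambda_s^{-1}},\qquad\iota=\log\frac{2dS(S+1)}\delta .$$

**Theorem 3.2 (consistency).** Suppose $\mu$ visits every state with positive probability and each $\mu(\cdot|s)$ has full support. With replay menus, almost surely, $\hat\pi$ is proper for all large $n$, and both $V^{\hat\pi}(s_0)$ and $\widehat V(s_0)$ converge to $V_0(s_0)$.

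**Theorem 3.3 (rate).** Under Assumption 2.3, the regression menus are accurate with probability at least $1-\delta$. Let $\bar\eta=\max\eta$. On this event, if $20B\bar\eta\le1$, then $\hat\pi$ is proper and
$$0\le\mathrm{gap}(\hat\pi)\le\widehat V(s_0)-V_0(s_0)\le\varphi(20B\bar\eta).$$
Under Assumption 2.4, $\sqrt n\,\bar\eta$ converges almost surely to a finite constant.

**Parameter-free.** Algorithm 1 uses no bound on values, hitting times or minimum cost. Theorem 3.2 needs no modulus of continuity, because replaying logged actions introduces no discretization bias.

**Partial coverage.** Theorem 3.1 only needs the comparator to be covered, from every starting state, as in Yin et al. (2022). In their setting, their variance-dependent bound has better constants.

## 4 Online Learning

Online, we combine an exploration bonus with a charge on time that decreases with the number of *steps* played. The regression and the rare updates follow Abbasi-Yadkori et al. (2011).

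> **Algorithm 2 (optimism with a charge on time).** For phases $j=1,2,\dots$:
> 1. Discard earlier data. Set $H=2^j$, $L=j$, $\Delta_j=\min\{1/2,\ j^32^{-j/2}\}$ and
> $$\beta=S\Big(\sqrt d+\sqrt{d\log(1+H)+2\log(S(S+1)H)}\Big).$$
> 2. Play $H$ steps, continuing across episode boundaries.
> 3. Plan at the first step, and whenever $\prod_s\det\Lambda_s$ has more than doubled since the last planning. To plan, fit the regression estimates on all transitions of the phase and put $\eta=\beta\|\psi(a)\|_{\Lambda_s^{-1}}$. Follow the policy of $\mathrm{Plan}(\hat c+\Delta_j-2L\eta,\widehat P,L)$.

**Theorem 4.1.** Under Assumption 2.3, Algorithm 2 has $R_K=o(K)$. Moreover:

1. If some optimal policy has expected length $T_\star$, then $R_K\le C(S,d,B)+O(T_\star\sqrt K\log^3(2K))$, with an absolute constant in the second term.
2. If $M$ has exponent $\alpha$, then $R_K=O(K^{1/(1+\alpha)}\log^3K)$, with a constant depending on $M$. For noisy $M$, this holds uniformly over its shifts.

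**Self-tuning.** The algorithm knows neither $K$ nor $\alpha$. Slow policies generate more steps, which lowers the charge and permits still slower policies.

## 5 The Exponent of an SSP

Call $M$ *semi-algebraic* if $\mathcal A$, $c$ and $P$ are. Say that $M$ has *degree* $m$ if $\mathcal A=[0,1]$ and all $c(s,\cdot)$ and $P(s'|s,\cdot)$ are polynomials of degree at most $m$.

**Theorem 5.1.**

1. An instance has exponent $1$ if and only if some admissible policy attains $V_0(s_0)$.
2. Every semi-algebraic instance has a rational exponent in $(0,1]$, and every such rational occurs.
3. Every instance of degree $m\ge1$ has $\alpha\ge m^{-S}$. For all $m$ and $S$, a noisy instance attains equality.

For $m\ge2$ the extremal instance is the *ladder*. Its states are $1,\dots,S$, with $s_0=1$ and goal $S+1$. Action $a$ has mean cost $a^m/2$. It moves up one state with probability $a^{m-1}$, and otherwise returns to state $1$.

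**Smoothness is not enough.** Take one state with exit probability $e^{-1/a}$ and mean cost $ae^{-1/a}/2$. This model is $C^\infty$ and has $d=3$, but
$$\varphi(\Delta)=\min_a\big(a/2+\Delta e^{1/a}\big)\sim\frac1{2\log(1/\Delta)}.$$
By Theorems 3.3 and 6.1, the best offline rate over its shifts is $1/\log n$.

## 6 Minimax Lower Bounds

In the next two theorems the learner knows $M$ and is uncertain only about the shift.

**Theorem 6.1 (offline).** Let $M$ be noisy, let $\mu$ be proper, and put $\Delta=1/(4\sqrt{nT^\mu})$.

1. Every estimator of the optimal cost errs by at least $\varphi(\Delta)/2$, with probability at least $1/3$, on $M^0$ or on $M^\Delta$.
2. Every learner has gap at least $\varphi(\Delta/2)-\varphi(\Delta)/2$, with probability at least $1/3$, on $M^0$ or on $M^\Delta$.

**Theorem 6.2 (online).** Let $M$ be noisy with exponent $\alpha<1$. There is $c_M>0$ such that, for all large $K$, every learner has $R_K\ge c_MK^{1/(1+\alpha)}$ on some shift of $M$.

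When $\alpha<1$, we have $\varphi(\Delta/2)-\varphi(\Delta)/2\sim\kappa(2^{-\alpha}-2^{-1})\Delta^\alpha$. Theorem 3.3 is uniform over shifts, because $\varphi_u\le\varphi$, the values stay bounded, and the law of $\bar\eta$ does not depend on $u$. This gives the main result.

**Corollary 6.3.** Let $M$ be a noisy semi-algebraic instance satisfying Assumptions 2.3 and 2.4, whose optimum is not attained. Over the shifts of $M$:

- $\Theta(\epsilon^{-2/\alpha})$ trajectories are necessary and sufficient for error $\epsilon$ with probability $3/4$, in both evaluation and learning;
- the minimax regret is $\widetilde\Theta(K^{1/(1+\alpha)})$.

Algorithms 1 and 2 attain these rates without knowing $M$. Among instances of degree $m\ge2$, the worst rates are $\epsilon^{-2m^S}$ and $K^{1-1/(m^S+1)}$.

**Hardness at a fixed instance.** For $m,S\ge2$ and $\theta\in[0,1]$, define $M_\theta$ by changing state $1$ of the ladder. It now always moves to state $2$, and its mean cost is $(a-\theta)^2/2$. All observed costs lie in $\{0,1\}$ and are independent of the next state. Only $\theta$ is unknown.

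**Theorem 6.4.** Let $\gamma=m^{-(S-1)}$ and let $\mu$ be proper. For every learner and every $n$, there is $\theta$ such that, with probability at least $1/4$,
$$\mathrm{gap}(\hat\pi)\ge\tfrac14(32nT^\mu)^{-\gamma}.$$
Moreover, for every learner and almost every $\theta$, $n^\gamma\,\mathrm{gap}(\hat\pi)$ does not tend to zero in probability.

For example, let $m=2$ and $S=8$. Let $\mu$ play uniformly with probability $1/16$ and play $a=1$ otherwise, so that $T^\mu\le16$. Then $10^{48}$ trajectories do not suffice to guarantee gap $0.1$ with probability above $3/4$.

**Signed costs with finitely many actions.** Here $\alpha=1$, but the horizon-free guarantees known for nonnegative costs fail.

**Proposition 6.5.** Let $1\le T\le R\le\sqrt{TK}/30$. There are two instances $M^+,M^-$ with one state, two actions and $B=1$, whose optimal policies have expected lengths $1$ and $T$. Every learner with $R_K\le R$ on $M^+$ has $R_K\ge TK/(400R)$ on $M^-$.

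So regret of order $\sqrt{TK}$ is unavoidable, even when the bound $T$ is known. A learner with regret $\widetilde O(\sqrt K)$ on short instances must pay linearly in $T_\star$ in this range, as in Theorem 4.1(1).

## 7 Sketch of the analysis

A model error $\eta$ can cost a policy about $\eta$ per step. Pessimism therefore acts as a charge on time, and the resulting loss is $\varphi$. Conversely, $n$ trajectories cannot reveal a true charge of order $n^{-1/2}$. When $\varphi$ is strictly concave at that scale, no policy is good both with and without the charge.

Online, $N$ steps cannot reveal a charge $\Delta\approx N^{-1/2}$. Balancing $K\varphi(\Delta)$ against $\Delta N\approx1/\Delta$ gives the regret exponent.

To bound $\alpha$, note that $V_\Delta$ violates the inequalities defining $V_0$ by at most $\Delta$. The next lemma converts this violation into a distance.

**Lemma 7.1 (error bound).** Let $E$ be a Euclidean affine space of dimension $r$. Let $p_1,\dots,p_k$ be polynomials in $a\in[0,1]$ of degree at most $m\ge1$, with coefficients affine in $x\in E$. Put
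$$v(x)=\max_{i,a}\,(-p_i(a;x))_+,$$
and suppose $F=\{x:v(x)=0\}$ is nonempty. On every bounded subset of $E$, there is a constant $C$ with
$$\mathrm{dist}(x,F)\le C\,v(x)^{1/m^r}.$$

Each round of the proof takes one $m$-th root and removes one dimension. The ladder shows that all $r$ roots can be necessary.

## 8 Discussions

### 8.1 On continuity

Bertsekas and Yu allow lower semicontinuous costs, but unknown costs of this kind cannot be learned. Take one state at which every action exits, with cost $-\mathbf 1[a=\theta]$ and uniform $\mu$. The law of the data does not depend on $\theta$, so any learner has gap $1$ for all but countably many $\theta$.

### 8.2 What is not sharp

We have not optimized the dependence on $S$, $d$ and $B$. In particular, the constant $C(S,d,B)$ in Theorem 4.1 is exponential in $B$. Planning is assumed exact, and we make no claim about running time.

The exponent $2m^S$ is exact for guarantees that are uniform over shifts. If constants may depend arbitrarily on the instance, Theorems 3.3 and 6.4 place the worst exponent between $m^{S-1}$ and $2m^S$.

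### 8.3 Future directions

For vector-valued actions, all our rate theorems apply, but we do not know the smallest exponent. We also do not know how hard it is to compute $\alpha$.

## 9 Conclusion

SSP is learnable under the weak conditions, and the perturbation that Bertsekas and Yu introduced for planning determines the statistical rate. In finite-dimensional semi-algebraic models, the usual rates hold over shifts exactly when an optimal policy exists. Otherwise the number of states can enter the exponent of $1/\epsilon$, and it can do so exponentially.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bertsekas, Yu (2013). Stochastic shortest path problems under weak conditions. MIT report LIDS-2909.
- Bewley, Kohlberg (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.*
- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*. Springer.
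- Bolte, Gaubert, Vigeral (2015). Definable zero-sum stochastic games. *Math. Oper. Res.*
- Borwein, Wolkowicz (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.*
- Chen, Jain, Luo (2022). Improved no-regret algorithms for stochastic shortest path with linear MDP. *ICML*.
- Chen, Tirinzoni, Pirotta, Lazaric (2023). Reaching goals is hard: settling the sample complexity of the stochastic shortest path. *ALT*.
- Cohen, Efroni, Mansour, Rosenberg (2021). Minimax regret for stochastic shortest path. *NeurIPS*.
- Hansen, Koucký, Miltersen (2009). Winning concurrent reachability games requires doubly-exponential patience. *LICS*.
- Rosenberg, Cohen, Mansour, Kaplan (2020). Near-optimal regret bounds for stochastic shortest path. *ICML*.
- Sturm (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.*
- Tarbouriech, Garcelon, Valko, Pirotta, Lazaric (2020). No-regret exploration in goal-oriented reinforcement learning. *ICML*.
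- Tarbouriech, Zhou, Du, Pirotta, Valko, Lazaric (2021). Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*.
- Vial, Parulekar, Shakkottai, Srikant (2022). Regret bounds for stochastic shortest path problems with linear function approximation. *ICML*.
- Yin, Chen, Wang, Wang (2022). Offline stochastic shortest path: learning, evaluation and towards optimality. *UAI*; arXiv:2206.04921.
- Zurek, Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A. Proof of Proposition 2.5

Let $\pi$ be admissible from $s$ and let $V$ be any vector. Optional stopping, for a martingale with bounded increments and an integrable stopping time, gives
$$V^\pi(s)-V(s)=\mathbb E^\pi_s\sum_t\big(c(s_t,a_t)+P_{s_t,a_t}V-V(s_t)\big).\tag{1}$$
The sum runs until the goal is reached.

*Part 1.* Play $a$ and then a nearly optimal policy from the next state. This shows that $V_\Delta$ satisfies the inequalities. If $V$ satisfies them, then (1) gives $V(s)\le V^\pi(s)+\Delta T^\pi(s)$ for every admissible $\pi$, so $V\le V_\Delta$.

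*Part 2.* By part 1, $U=V-V_0$ satisfies $U\ge\varepsilon+P_\pi U$ for some $\varepsilon>0$. Iterating $k$ times bounds the expected hitting time, truncated at $k$, by $2\|U\|_\infty/\varepsilon$. So $\pi$ is proper, and (1) gives $V^\pi\le V$.

*Part 3.* Let $V'(s)=\min_a\{c(s,a)+\Delta+P_{s,a}V_\Delta\}$. Then $V'\ge V_\Delta$, so $V'$ also satisfies the inequalities of part 1. Hence $V'=V_\Delta$. A minimizing policy is proper by part 2, and (1) gives the identity.

*Part 4.* The function $\varphi$ is an infimum of affine functions with slopes at least $1$. Taking a nearly optimal policy for $\Delta=0$ gives continuity at zero. ∎

Applying (1) with $V=V_0$ to each episode shows that, when the expected total length is finite,
$$R_K=\mathbb E\sum_t\mathrm{adv}(s_t,a_t).\tag{2}$$

## Appendix B. Proofs for Section 3

The output $(V,\pi)$ of Plan has two properties.

- **(P1)** Suppose $\|W\|_\infty\le L$ and each state has an item $\nu$ with $\tilde c(s,\nu)+\widehat P_{s,\nu}W\le W(s)$. Then $V\le W$. This follows by induction on the iterates.
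- **(P2)** If $V<L$ everywhere, then $V\ge\tilde c_\pi+\widehat P_\pi V$. This holds because the upper clip is inactive.

For accurate menus and $\|W\|_\infty\le L$, we also have
$$|(\hat c+\widehat PW)-(c+PW)|\le(1+L)\eta\le2L\eta.\tag{3}$$

**Proof of Theorem 3.1.** By (P2) and (3), every accepted pair $(V,\pi')$ satisfies $V\ge c_{\pi'}+P_{\pi'}V+L\eta$. By Proposition 2.5(2), $\pi'$ is proper and $V^{\pi'}\le V$.

Put $b=\max\{1,\|V^\pi\|_\infty\}$, and let $L$ be the power of two in $(2b,4b]$. This level is tried, because $b\le\|T^\pi\|_\infty\le1/(10\min\eta)$.

The vector $W=V^\pi+5Le^\pi$ satisfies
$$\|W\|_\infty\le b+L/2<L,\qquad W=c_\pi+5L\eta+P_\pi W.$$
By (3) and (P1), the output at level $L$ is at most $W$. It is therefore accepted, and $\widehat V(s_0)\le W(s_0)$. ∎

For the next two proofs, fix a state $s$. Condition on which trajectories visit $s$ and on the actions at their first visits. By the strong Markov property, the outcomes of these actions are independent and have their true laws.

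**Proof of Theorem 3.2.** Apply Hoeffding's inequality to the cost and to each transition coordinate, with tolerance $n^{-1/5}/S$. The replay menus fail to be accurate with probability at most $2nS(S+1)\exp(-n^{1/10}/(2S^2))$. This is summable, so almost surely they are accurate for all large $n$.

Fix $\Delta>0$. By continuity of the model and of matrix inversion, there are base sets $O^s\ni\pi_\Delta(s)$ with the following property. Every stationary policy supported on them is proper, has expected length at most $2\|T^{\pi_\Delta}\|_\infty$, and has gap at most $2\varphi(\Delta)$.

By the law of large numbers, each $O^s$ eventually contributes an item to the menu at $s$. Apply Theorem 3.1 to the policy formed by these items. It gives $\limsup_n\widehat V(s_0)\le V_0(s_0)+2\varphi(\Delta)$. Now let $\Delta\to0$ along a sequence. ∎

**Proof of Theorem 3.3.** Consider one regression, with coefficient $\vartheta$ and noises $\xi_i$. Its error at $a$ is at most
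$$\|\psi(a)\|_{\Lambda_s^{-1}}\Big(\|\vartheta\|_2+\Big\|\sum_i\Lambda_s^{-1/2}\psi(a_i)\xi_i\Big\|_2\Big).$$
In each coordinate of the last sum, the squared weights add to at most $1$. Each noise lies in an interval of length $2$. So the coordinate exceeds $\sqrt{2\iota}$ in absolute value with probability at most $2e^{-\iota}$.

A union bound over $dS(S+1)$ coordinates bounds every fitted error by $\eta/S$. Projection does not increase Euclidean error, so the $\ell_1$ transition error is at most $\eta$. This proves accuracy.

Now take $\Delta=20B\bar\eta$ and $\pi=\pi_\Delta$. Since $V_0\le V^\pi\le V_\Delta\le V_1$, we have $\|V^\pi\|_\infty\le B$ and $\Delta T^\pi\le2B$. Hence $e^\pi\le\bar\eta T^\pi\le1/10$. Theorem 3.1 gives
$$\widehat V(s_0)\le V^\pi(s_0)+\Delta T^\pi(s_0)=V_\Delta(s_0).$$
Finally, under Assumption 2.4, each $\Lambda_s/n$ converges almost surely to a positive definite matrix. ∎

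## Appendix C. Proof of Theorem 4.1

We use two results of Abbasi-Yadkori et al. (2011).

- **Theorem 2 there.** For ridge regression with parameter $1$, adapted design and conditionally $1$-sub-Gaussian noise, with probability at least $1-\delta$ and at all times,
$$\|\hat\vartheta-\vartheta\|_\Lambda\le\|\vartheta\|_2+\sqrt{\log\det\Lambda+2\log(1/\delta)}.$$
- **Lemma 12 there.** If $\Lambda'\succeq\Lambda\succ0$, then $\|x\|^2_{\Lambda^{-1}}\le(\det\Lambda'/\det\Lambda)\|x\|^2_{\Lambda'^{-1}}$.

Write $s_t'$ for the successor at step $t$. Thus $s_{t+1}=s_t'$, except that $s_{t+1}=s_0$ when $s_t'=g$. If $k$ episodes end during steps $t_1,\dots,t_2$, then every vector $U$ satisfies
$$\sum_{t=t_1}^{t_2}\big(U(s_t)-U(s_t')\big)=kU(s_0)+U(s_{t_1})-U(s_{t_2+1}).\tag{4}$$

Stop the run after episode $K$. Let $p_j$ be the probability that phase $j$ begins. Let $n_j$, $k_j$ and $r_j$ be the unconditional expectations of its number of steps, number of completed episodes and sum of advantages.

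**Lemma C.1.** For $j>B$, put $D=Sd\log_2(1+H)$ and $\Gamma_j=32L^2\beta^2D=O(j^4)$. Then
$$r_j+\tfrac12\Delta_jn_j\le k_j\varphi(\Delta_j)+p_j\Gamma_j/\Delta_j.\tag{5}$$
Also, for all $j$ and all $x\in(0,1]$,
$$r_j+xn_j\ge k_j\varphi(x)-2B.\tag{6}$$

*Proof.* Condition on the history at the start of the phase, and write $\Delta=\Delta_j$. By the first quoted result, all estimates of the phase are accurate with probability at least $1-1/H$.

On this event, (P1) with $W=V_\Delta$ shows that each planned $V$ is at most $V_\Delta<L$. Put $U=V-V_0$, so that $U(s_0)\le\varphi(\Delta)$. By (P2) and (3), every played pair satisfies
$$\mathrm{adv}(s,a)+\Delta\le U(s)-P_{s,a}U+4L\eta\le U(s)-P_{s,a}U+\frac\Delta2+\frac{8L^2\eta^2}\Delta.$$

The product of determinants stays between $1$ and $2^D$, so there are at most $D+1$ plannings. Each step multiplies the product by $1+z$, where $z=\|\psi(a)\|^2_{\Lambda_s^{-1}}\le1$. The second quoted result and $z\le\log_2(1+z)$ therefore give $\sum_t\eta_t^2\le2\beta^2D$.

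We always have $\|U\|_\infty\le2L$. Sum over the phase, applying (4) between plannings. With $k$ the number of completed episodes,
$$\sum_t\Big(\mathrm{adv}(s_t,a_t)+\frac\Delta2\Big)-Z\le k\varphi(\Delta)+4L(D+1)+\frac{16L^2\beta^2D}\Delta .$$
Here $Z=\sum_t(U_t(s_t')-P_{s_t,a_t}U_t)$ has mean zero. Off the accuracy event the left side is at most $8LH$, which adds at most $8L$ in expectation. Since $4L(D+3)\le16LD$, we obtain (5).

For (6), take $U=V_x-V_0\in[0,2B]^{\mathcal S}$. Proposition 2.5(1) gives $\mathrm{adv}(s,a)+x\ge U(s)-P_{s,a}U$. Sum, apply (4), and take expectations. ∎

*Finite length.* Put $\varepsilon_j=\Gamma_j/(\Delta_j^22^j)$, which tends to zero. We have $n_j\ge2^jp_{j+1}$, $k_j\le Kp_j$ and $\varphi(\Delta_j)\le2B$. So (5) gives
$$p_{j+1}\le p_j\Big(\frac{4BK}{\Delta_j2^j}+2\varepsilon_j\Big).$$
The bracket tends to zero. Hence $\sum_j2^jp_j<\infty$, and $R_K=\sum_jr_j$ by (2).

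*Summing the phases.* The sequence $\Delta_j$ is nonincreasing. Choose $j_0(S,d,B)>B$ such that $\varepsilon_j\le1/4$ for all $j\ge j_0$. For such $j$,
$$p_{j+1}\Gamma_{j+1}/\Delta_{j+1}\le\tfrac14p_{j+1}\Delta_{j+1}2^{j+1}\le\tfrac12\Delta_jn_j.$$
Summing (5) therefore gives, for every $J\ge j_0$,
$$\sum_{j\ge J}r_j\le\sum_{j\ge J}k_j\varphi(\Delta_j)+\tfrac14\Delta_J2^J.\tag{7}$$

Take $J=j_0$, and use $r_j\le3B\,2^j$ for earlier phases. Episode $k$ ends in a phase $j\ge j(k):=\max\{1,\lfloor\log_2k\rfloor\}$. Thus
$$R_K\le C(S,d,B)+\sum_{k\le K}\varphi(\Delta_{j(k)}).$$
This is $o(K)$. It also proves part 1, because there $\varphi(\Delta)\le T_\star\Delta$.

*Part 2.* By concavity, the right derivative $\varphi'(x)$ lies between $(\varphi(2x)-\varphi(x))/x$ and $\varphi(x)/x$. It is also at least $1$. Hence $\varphi'(x)\asymp x^{\alpha-1}$ on $(0,2]$.

The integrals of $x^{\alpha-1}$ over $[u,u+\Delta]$ and $[u+\Delta,u+2\Delta]$ are both of order $\Delta(u+\Delta)^{\alpha-1}$. So there is $\rho>0$ with
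$$\varphi_u(2\Delta)\ge(1+\rho)\varphi_u(\Delta)\qquad(0\le u\le1/4,\ \Delta\le1/2).$$

Work in $M^u$, or in $M$ with $u=0$ if $M$ is not noisy. The values are bounded uniformly in $u$. Combining (5) with (6) at $x=2\Delta_j$ gives
$$(1+\rho)r_j\le r_j+O(\Delta_j2^j).$$
Hence $r_j=O(j^32^{j/2})$. Use this for $j<J$, and use (7) with $\varphi_u\le\varphi$ for $j\ge J$:
$$R_K=O\big(J^32^{J/2}+K(J^32^{-J/2})^\alpha\big).$$
Choose $J$ with $2^{J/2}\asymp K^{1/(1+\alpha)}$. ∎

## Appendix D. Proofs of Lemma 7.1 and Theorem 5.1

**Proof of Lemma 7.1.** We use induction on $r$. The case $r=0$ is trivial. Constants may depend on the system and on the bounded set $X$, on which $v$ is bounded.

*Step 1: divide out common roots.* Discard each $p_i$ that vanishes identically on $[0,1]\times E$. If none remains, then $F=E$ and we are done.

Call $a$ a *common root* of $p_i$ if $p_i(a;x)=0$ for all $x\in E$. There are finitely many. Cut $[0,1]$ into subintervals, treat each as a separate constraint, and reparametrize affinely. We may then assume that $0$ is the only possible common root.

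Write $p_i=a^{l_i}q_i$, where $l_i\le m$ and $q_i$ has no common root in $[0,1]$. Define $w$ from the $q_i$ as $v$ was defined from the $p_i$. By continuity, $F=\{w=0\}$. We claim that
$$w(x)\le Cv(x)^{1/m}\qquad(x\in X).\tag{8}$$

Suppose $q_i(a;x)=-h<0$. If $l_i=m$, then $q_i$ is constant in $a$ and equals $p_i(1;x)$, so $h\le v(x)$.

Otherwise, let $G$ bound both $|q_i|$ and $|\partial_aq_i|$ on $[0,1]\times X$. At $a'=\max\{a,h/(2G)\}\in[0,1]$ we have $q_i(a';x)\le-h/2$. Since $l_i+1\le m$,
$$v(x)\ge\Big(\frac h{2G}\Big)^{l_i}\frac h2\ge G\Big(\frac h{2G}\Big)^m.$$
This proves (8).

*Step 2: the strictly feasible case.* Suppose some $x^\circ\in E$ has $q_i(a;x^\circ)\ge\zeta>0$ for all $i,a$. Then $(1-t)x+tx^\circ\in F$ for $t=w(x)/(w(x)+\zeta)$. So $\mathrm{dist}(x,F)\le Cw(x)$, and (8) finishes the proof.

*Step 3: otherwise, remove a dimension.* Fix $x_*\in F$. The set of *active* pairs $(i,a)$, those with $q_i(a;x_*)=0$, is nonempty and compact.

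The convex hull of their gradients in $x$ contains $0$. If it did not, some direction would strictly increase all active constraints, and also those in a neighborhood of the active set. The remaining constraints are uniformly positive at $x_*$. A short step in that direction would then put us in Step 2.

Hence there are finitely many active affine functions $f_\ell=q_{i_\ell}(a_\ell;\cdot)$ and weights $\lambda_\ell>0$ with $\sum_\ell\lambda_\ell f_\ell\equiv0$ on $E$. Each $f_\ell\ge-w$, so $|f_1|\le Cw$.

The function $f_1$ vanishes on $F$. It is not identically zero, because $a_1$ is not a common root. So $E'=\{f_1=0\}$ has dimension $r-1$ and contains $F$.

By (8), the projection $x'$ of $x$ onto $E'$ satisfies $\|x-x'\|\le Cv(x)^{1/m}$. Since $v$ is Lipschitz, also $v(x')\le Cv(x)^{1/m}$. The induction hypothesis on $E'$ gives
$$\mathrm{dist}(x',F)\le Cv(x')^{1/m^{r-1}}\le Cv(x)^{1/m^r}.$$
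The triangle inequality completes the proof. ∎

**Proof of Theorem 5.1.** *Part 1.* By concavity, the exponent is $1$ if and only if $\varphi(\Delta)/\Delta$ is bounded. An optimal policy $\pi$ gives the bound $T^\pi(s_0)$.

Conversely, suppose $\varphi(\Delta)\le\kappa\Delta$. Let $z_\Delta(s)$ be the expected number of visits of $\pi_\Delta$ to $s$ from $s_0$. By (1),
$$\sum_sz_\Delta(s)\big(\mathrm{adv}(s,\pi_\Delta(s))+\Delta\big)\le\kappa\Delta.$$
So $(z_\Delta,\pi_\Delta)$ has a limit point $(z,\pi)$ as $\Delta\to0$. It satisfies $z=\mathbf 1_{s_0}+P_\pi^\top z$ and $\sum_sz(s)\,\mathrm{adv}(s,\pi(s))=0$. Iterating the first equation shows that the visit counts of $\pi$ are at most $z$. Hence $\pi$ is admissible from $s_0$ and has gap zero.

*Part 2.* By Proposition 2.5(1) and the Tarski–Seidenberg theorem, $\varphi$ is semi-algebraic. By Puiseux expansion, a positive semi-algebraic function is asymptotic at $0^+$ to $\kappa\Delta^\alpha$ with $\alpha$ rational (Bochnak et al., 1998). Since $\Delta\le\varphi(\Delta)\to0$, we have $\alpha\in(0,1]$.

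For integers $1\le p\le q$, take one state with mean cost $a^q/2$ and exit probability $a^{q-p}$. Then $\varphi(\Delta)=\inf_a(\Delta+a^q/2)/a^{q-p}\asymp\Delta^{p/q}$.

*Part 3.* Apply Lemma 7.1 on $E=\mathbb R^{\mathcal S}$ to $p_s(a;V)=c(s,a)+P_{s,a}V-V(s)$. For $\Delta\le1$ we have $\|V_\Delta\|_\infty\le B$ and $v(V_\Delta)\le\Delta$. So $V_\Delta$ is within $C\Delta^{1/m^S}$ of some $V\in F$. Every such $V$ is at most $V_0$, which gives $\varphi(\Delta)\le C\Delta^{1/m^S}$. For $m=1$ this already forces $\alpha=1$.

For $m\ge2$, consider the ladder. Its mean costs are nonnegative and the policy $a\equiv1$ is proper, so Assumption 2.2 holds. Fix a proper deterministic policy $(a_1,\dots,a_S)$. Let $x_i$ be its expected cost, including the charge $\Delta$, of first reaching $i+1$ from $1$. Then
$$x_0=0,\qquad x_i=\frac{x_{i-1}+\Delta+a_i^m/2}{a_i^{m-1}}.$$
Separating the cases $a\ge y^{1/m}$ and $a<y^{1/m}$ shows that
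$$y+a^m/2\ge\tfrac12y^{1/m}a^{m-1}\qquad(y,a\ge0).\tag{9}$$
Hence $x_i\ge\frac12(x_{i-1}+\Delta)^{1/m}$, and so $x_S\ge\frac14\Delta^{1/m^S}$.

For small $\Delta$, the choice $a_i=(x_{i-1}+\Delta)^{1/m}$ is allowed and gives $x_i=\frac32(x_{i-1}+\Delta)^{1/m}$. By Proposition 2.5(3), $V_\Delta(s_0)\asymp\Delta^{1/m^S}$. Therefore $V_0(s_0)=0$ and $\alpha=m^{-S}$. ∎

## Appendix E. Proofs of the lower bounds

Two $\pm1$ variables with means $y,y'\in[-3/4,3/4]$ satisfy
$$\mathrm{KL}\le\frac{(y-y')^2}{1-y'^2}\le3(y-y')^2.$$
We combine this with the chain rule and Pinsker's inequality.

**Proof of Theorem 6.1.** The data laws under $M^0$ and $M^\Delta$ have divergence at most $3nT^\mu\Delta^2=3/16$. Their total variation distance is therefore below $1/3$. So if two events together cover the sample space, either the first has probability at least $1/3$ under $M^0$, or the second does under $M^\Delta$.

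The two optimal costs differ by $\varphi(\Delta)$, which proves part 1. For part 2, the two gaps of any stationary policy admissible from $s_0$ add up to
$$2V^\pi(s_0)+\Delta T^\pi(s_0)-V_0(s_0)-V_\Delta(s_0)\ge2\varphi(\Delta/2)-\varphi(\Delta).\qquad∎$$

**Proof of Theorem 6.2.** Define $\Delta$ by $K\Delta\varphi(\Delta)=1/48$, and put $Q=K\varphi(\Delta)\asymp K^{1/(1+\alpha)}$. For large $K$ we have $\Delta\le1/4$. Let $N$ be the total number of steps. We may assume that the regret is at most $Q$ on $M^\Delta$ and finite on $M^0$.

*The run is often short.* By (1), the regret on $M^\Delta$ is at least $\Delta\mathbb E_\Delta N-Q$. So $\mathbb E_\Delta N\le2Q/\Delta$. The divergence between the two runs is then at most $6Q\Delta=1/8$, and their total variation distance is at most $1/4$. Together with Markov's inequality, this gives
$$\mathbb P_0(N\le8Q/\Delta)\ge1/2.\tag{10}$$

*Short runs are costly on $M^0$.* Fix $x\in(0,1]$ and put $U=V_x-V_0\in[0,2B]^{\mathcal S}$. Within one episode, let $y_t=\mathrm{adv}(s_t,a_t)+x$ and $Y=\sum_ty_t$.

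The process $\sum_{i<t}y_i+U(s_t)$ starts at $\varphi(x)$. It is a submartingale for the filtration that includes the current action. Stop it at the goal, or at the first $t$ with $\sum_{i\le t}y_i>2B$. This stopping time is bounded, and the stopped value is at most $2\min\{Y,2B\}$.

So $\min\{Y,2B\}$ has mean at least $\varphi(x)/2$, conditionally on earlier episodes. The multiplicative Chernoff bound for adapted variables in $[0,2B]$ gives
$$\mathbb P_0\Big(\sum_{t\le N}\mathrm{adv}(s_t,a_t)+xN\le\frac{K\varphi(x)}4\Big)\le e^{-K\varphi(x)/(32B)}.\tag{11}$$

Take $x=\rho\Delta$, where $\rho\in(0,1)$ solves $\rho^{\alpha-1}=64$. Then $K\varphi(x)=(64+o(1))\rho Q\to\infty$. By (10) and (11), the advantages sum to at least $(8-o(1))\rho Q$ with probability at least $1/2-o(1)$. They are nonnegative, so (2) gives regret at least $(4-o(1))\rho Q$ on $M^0$. ∎

**Proof of Theorem 6.4.** Playing $\theta$ at state $1$ and climbing as in Appendix D shows that $V_0(s_0)=0$.

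Let $\hat\theta$ be the mean action of $\hat\pi$ at state $1$. The expected cost of that step is at least $(\hat\theta-\theta)^2/2$. Average (9) over the action at each later state, and use the recursion of Appendix D with $\Delta=0$. This gives
$$\mathrm{gap}(\hat\pi)\ge\tfrac14\big((\hat\theta-\theta)^2/2\big)^\gamma.\tag{12}$$

Put $h=1/(2\sqrt{nT^\mu})$. The law of the logged states and actions does not depend on $\theta$. For $p=(a-\theta)^2/2$, both $\sqrt p$ and $\sqrt{1-p}$ are $2^{-1/2}$-Lipschitz in $\theta$. So the squared $L^2$ distance between the square roots of the data densities at $\theta$ and $\theta+h$ is at most $nT^\mu h^2=1/4$. Their total variation distance is then at most $1/2$.

Writing $f_n(\theta)=\mathbb P_\theta(|\hat\theta-\theta|<h/2)$, we obtain
$$f_n(\theta)+f_n(\theta+h)\le3/2.\tag{13}$$
Together with (12), this proves the first claim.

The second claim uses Le Cam's classical argument against superefficiency. Let $\Theta=\{\theta:f_n(\theta)\to1\}$. By (12), $\Theta$ contains every $\theta$ at which $n^\gamma\mathrm{gap}(\hat\pi)\to0$ in probability. Integrate (13) over $\Theta\cap(\Theta-h)$, whose Lebesgue measure tends to $|\Theta|$. Dominated convergence gives $2|\Theta|\le\frac32|\Theta|$, so $|\Theta|=0$. ∎

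**Proof of Proposition 6.5.** Put $\Delta=1/(100R)$ and use $\pm1$ costs. Action $0$ exits and has mean cost $0$. Action $1$ exits with probability $1/T$ and has mean cost $\pm\Delta$ in $M^\pm$.

In $M^+$, action $0$ is optimal and action $1$ has advantage $\Delta$. In $M^-$, action $1$ is optimal, with value $-\Delta T$, and action $0$ has advantage $\Delta T$.

Regret at most $R$ on $M^+$ allows at most $100R^2$ expected plays of action $1$. So the divergence between the two runs is at most $12\Delta^2\cdot100R^2<1/8$, and their total variation distance is at most $1/4$.

Under $M^+$, action $1$ ends at most $100R^2/T\le K/9$ episodes in expectation. By Markov's inequality, action $0$ ends at least $K/2$ episodes with probability at least $3/4$. Under $M^-$ this event has probability at least $1/2$. By (2), the regret on $M^-$ is at least $K\Delta T/4=TK/(400R)$. ∎
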